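\documentclass[conference]{IEEEtran}
\usepackage{amsmath,amsfonts,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\DeclareMathOperator{\vol}{vol}
\DeclareMathOperator{\sign}{sign}
\DeclareMathOperator{\E}{\mathbb{E}}
\newcommand{\Sph}{\mathcal{S}^{d-1}}
\newcommand{\TS}{\Theta_{\text{Sphere}}}
\newcommand{\Tn}{\mathcal{T}_n}
\newcommand{\yh}{\widehat{y}}

\begin{document}

\title{A Reflection Proof of the Impossibility of High Dimensional
Supervised Learning}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We revisit the classification of two Gaussian classes when the
dimension grows faster than the number of labeled samples. Rohban,
Ishwar, Orten, Karl and Saligrama proved that, at any fixed positive
Bayes error, the worst case error of every learning rule is
asymptotically at least one half. We give a short proof of this
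theorem. Reflecting the unknown mean in the hyperplane orthogonal to
the test point reverses the test label, yet moves the mean too little
for the training set to detect. The proof uses only this symmetry, the
error of a test between two known Gaussians, and the law of large
numbers. It requires no posterior given the training set, no optimal
learning rule and no moment calculation. We also deduce the companion
result for parameter sets of nonvanishing measure, without the
hypothesis originally placed on the classifier.
\end{abstract}

\section{Introduction}

In imaging, genomics and many other fields, measuring one more feature
is cheap while labeling one more sample is expensive. A classifier in
$d$ dimensions must then be learned from $n \ll d$ examples. Rohban
et al.~\cite{Rohban13} showed that without structural assumptions this
can be hopeless, even for two well separated spherical Gaussians: if
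$n/d \to 0$, no rule keeps a worst case advantage over guessing.

The purpose of this note is to prove their theorem with as little
calculation as possible. The usual approach conditions on the training
set and works out what it reveals about the mean. We condition on the
\emph{test point} instead. Every explanation of that point has a
mirror image which is equally likely and has the opposite label. The
two means are at a distance of order $1/\sqrt{d}$, whereas $n$ samples
resolve only distances of order $1/\sqrt{n}$.

We obtain two things from this observation: 1) a three-step proof of
\cite[Theorem~1]{Rohban13} at full strength, and 2) an extension of
\cite[Corollary~2]{Rohban13}, on the need for structure in the
parameter set, to all classifiers.

\section{Related Results on Lower Bounds}

The proof in \cite{Rohban13} draws the mean uniformly from the sphere,
and we keep this prior. That proof integrates the likelihood of all
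$n+1$ samples over the sphere. A monotonicity lemma for the integral
identifies the optimal rule as $\sign(x^{\top}\sum_i Y_iX_i)$. The
error of this rule is then evaluated, and a second lemma finds its
limit by variance calculations. Giraud and Verzelen
\cite[Appendix~B]{Giraud18} derive and analyze the same rule under the
same prior. Lelarge and Miolane \cite{Lelarge19} find the limiting
Bayes risk when $n/d$ tends to a positive constant.

A Gaussian prior makes the posterior explicit. It is used for related
lower bounds by Hall and Pham \cite{Hall10}, Schmidt et
al.~\cite{Schmidt18} and Ndaoud \cite{Ndaoud18}. It gives no mass to
the sphere, however, so a statement at fixed Bayes error requires a
transfer argument on top of the posterior calculation. Ingster, Pouet
and Tsybakov \cite{Ingster09} obtain the limit $1/2$ for a different
family, in which a sparse shift is to be told from pure noise, under a
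second moment condition on likelihood ratios.

Our argument is closer in spirit to Assouad's method \cite{Yu97} and
to the distribution-free lower bounds \cite{Ehr89,Dev95}. These pair
each target with a neighbor that disagrees with it at the test point,
and compare the two as in Le Cam's two-point method. Coupling by
reflection is also classical \cite{Lindvall86}, and Blum et
al.~\cite{Blum21} use reflections that depend on the test point in
lower bounds for halfspaces under data poisoning. What we add is the
observation that a reflection supplies the required pairing for the
Gaussian problem. We are not aware of an earlier proof of the theorem
along these lines.

\section{Problem Formulation}

\noindent{\bf Gaussian classes of constant difficulty:}
Fix $\alpha>0$ and put $\beta=2/\alpha$. For $h$ in the unit sphere
$\Sph\subset\mathbb{R}^d$, let
\[
X_i = Y_i h+\beta Z_i, \qquad i=0,1,\ldots,n,
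\]
where the $Y_i$ are uniform on $\{-1,+1\}$, the $Z_i$ are
$\mathcal{N}(0,\mathbf{I}_d)$, and all are independent. Listing the two
class means and their common covariance, these models form the set
\[
\TS := \{(h,-h,\beta^2\mathbf{I}_d): h\in\Sph\}.
\]

\noindent{\bf Testing two known Gaussians:}
In any dimension, the two error probabilities of a test between
$\mathcal{N}(m,\beta^2\mathbf{I})$ and
$\mathcal{N}(m',\beta^2\mathbf{I})$ have average at least
\begin{equation}\label{two}
Q\big(\|m-m'\|/(2\beta)\big),
\end{equation}
where $Q$ is the standard normal upper tail. This is trivial if
$m=m'$. Otherwise the best test selects the larger density, that is,
the nearer mean, and it errs when the noise component toward the other
mean exceeds $\|m-m'\|/2$. In particular, every model in $\TS$ has
Bayes error $Q(\alpha/2)$.

\medskip
\noindent{\bf Classifiers and their errors:}
A classifier $\yh=\yh_{n,d}$ is a measurable function
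$\yh(x,\Tn)\in\{-1,+1\}$ of a point $x$ and the training set
$\Tn=((X_i,Y_i))_{i=1}^n$. It may depend on $\beta$ but not on $h$. Let
\begin{align*}
P_{e|h}(\yh) &:= \Pr\nolimits_h\big(\yh(X_0,\Tn)\neq Y_0\big),\\
P_e(n,d,\TS,\yh) &:= \sup_{h\in\Sph}P_{e|h}(\yh).
\end{align*}
For any other set $\Theta$ of triples of means and covariance,
$P_e(n,d,\Theta,\yh)$ is likewise the supremum of the error over
$\Theta$.

\medskip
\noindent{\bf Goal:}
We seek a lower bound on $P_e$ along an arbitrary sequence of pairs
$(n,d)$ with $d\to\infty$ and $n/d\to0$. All limits below are taken
along such a sequence, and $n$ need not diverge. Throughout, $H$ is
uniform on $\Sph$ and independent of the $Y_i$ and $Z_i$.

\section{Main Results}

\begin{theorem}[Rohban et al.~\cite{Rohban13}]\label{main}
For every $\alpha>0$ and every sequence of classifiers,
\[
\liminf P_e(n,d,\TS,\yh)\;\geq\;\liminf\E P_{e|H}(\yh)\;\geq\;\frac12 .
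\]
\end{theorem}

\begin{corollary}[\cite{Rohban13}]\label{super}
If the parameter sets $\Theta$ contain $\TS$, then every sequence of
classifiers satisfies $\liminf P_e(n,d,\Theta,\yh)\geq 1/2$.
\end{corollary}

\begin{corollary}\label{sub}
Let $\mathcal{H}=\mathcal{H}_d\subseteq\Sph$ be measurable sets, let
$\vol(\mathcal{H}):=\Pr(H\in\mathcal{H})$, and let
$\Theta_{\text{subset}}$ consist of the models in $\TS$ with
$h\in\mathcal{H}$. If $\liminf\vol(\mathcal{H})>0$, then every sequence
of classifiers satisfies
\[
\liminf P_e(n,d,\Theta_{\text{subset}},\yh)\geq\frac12 .
\]
\end{corollary}

All three statements are proved in Section~\ref{proofs}.

\section{Discussion}

No pair of means $h,h'$ chosen in advance can prove
Theorem~\ref{main}. If they are close, the single rule
$\sign(h^{\top}x)$ does well for both. If they are far apart, the
training set tells them apart. Letting the pair depend on the test
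point removes this obstacle. A typical test point is almost orthogonal
to $h$, so a very small change in $h$ carries the decision boundary
across it.

The reflection accounts for the savings over the earlier routes.
\begin{itemize}
\item The training likelihood is never integrated against the prior.
Only two fixed training distributions are compared at a time. The
spherical integral, its monotonicity lemma, the optimal rule and the
formula for its error all disappear.
\item A reflection preserves the sphere. The Bayes error therefore
stays exactly $Q(\alpha/2)$, and nothing has to be truncated or
transferred.
\item The only random quantity left to estimate is the angle between
the mean and one test point.
\end{itemize}
In exchange, we get a lower bound on the average risk, whereas the
optimal rule gives its exact value. An explicit finite-sample form of
the bound is recorded in \eqref{finite}.

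In \cite{Rohban13}, Corollary~\ref{sub} is stated with a limit superior
in the conclusion, and only for classifiers whose worst case error over
the whole sphere has limit superior $1/2$. That hypothesis rules out a
rule that gains on $\mathcal{H}$ by losing elsewhere. Our proof shows
that Theorem~\ref{main} already excludes such a trade: for every
sequence of classifiers, $P_{e|H}(\yh)\to1/2$ in mean square.

\section{Proofs}\label{proofs}

\subsection{Proof of Theorem 1}
\begin{proof}
The first inequality holds because a supremum is at least an average.
For the second, the idea is to hold the test point fixed and pair each
mean with its mirror image. For fixed $x$, $y$ and $h$, let
\[
e(x,y,h):=\Pr\nolimits_h\big(\yh(x,\Tn)\neq y\big),
\]
a probability over the training set alone. Take $X_0=Y_0H+\beta Z_0$.
The test and training samples are independent given $H$, so
$\E P_{e|H}(\yh)=\E e(X_0,Y_0,H)$.

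\smallskip
\noindent\emph{Step 1: Reflection reverses the label.}
For $x\neq0$, reflect $h$ in the hyperplane orthogonal to $x$:
\[
h':=h-2\,\frac{x^{\top}h}{\|x\|^2}\,x .
\]
With respect to Lebesgue measure in $x$ and uniform measure in $(y,h)$,
the triple $(X_0,Y_0,H)$ has density proportional to
$\exp(-\|x-yh\|^2/(2\beta^2))$. For each $x\neq0$, the map
$(y,h)\mapsto(-y,h')$ preserves the uniform measure. It also preserves
the density, since $\|h'\|=\|h\|$ and $x^{\top}h'=-x^{\top}h$. Thus
$(X_0,-Y_0,H')$ has the same law as $(X_0,Y_0,H)$, where $H'$ is the
reflection of $H$ for $x=X_0$. Hence
\begin{equation}\label{pair}
\E P_{e|H}(\yh)=\E\frac{e(X_0,Y_0,H)+e(X_0,-Y_0,H')}{2}.
\end{equation}

\noindent\emph{Step 2: The classifier tests $h$ against $h'$.}
Fix $x\neq0$, $y$ and $h$. The test that answers $h$ when
$\yh(x,\Tn)=y$, and $h'$ otherwise, has error probabilities $e(x,y,h)$
and $e(x,-y,h')$. The training labels have the same law under both
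hypotheses. Given these labels, $(X_1,\ldots,X_n)$ is Gaussian with
covariance $\beta^2\mathbf{I}_{nd}$, and its two possible means are at
distance $\sqrt n\,\|h-h'\|=2\sqrt n\,|x^{\top}h|/\|x\|$. Applying
\eqref{two} inside \eqref{pair} gives
\begin{equation}\label{key}
\E P_{e|H}(\yh)\geq
\E Q\left(\frac{\sqrt n\,|X_0^{\top}H|}{\beta\,\|X_0\|}\right).
\end{equation}

\noindent\emph{Step 3: The two means are too close.}
In every dimension, $|X_0^{\top}H|=|1+\beta Y_0Z_0^{\top}H|$ is the
absolute value of an $\mathcal{N}(1,\beta^2)$ variable. Also $\|X_0\|$
is within $1$ of $\beta\|Z_0\|$, so $\|X_0\|/\sqrt d\to\beta$ in
probability by the law of large numbers. Since $n/d\to0$, the argument
of $Q$ in \eqref{key} tends to $0$ in probability. As $Q$ is bounded
and continuous, the right side of \eqref{key} tends to $Q(0)=1/2$.
\end{proof}

\noindent\emph{Remark (a finite-sample bound, not used elsewhere).}
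Let $d\geq4$ and condition on $(Y_0,H)$. The component of $X_0$
orthogonal to $H$ is independent of $X_0^{\top}H$, and its squared
length is distributed as $\beta^2\chi^2_{d-1}$. Since
$\E[1/\chi^2_{d-1}]=1/(d-3)$,
\[
\E\frac{(X_0^{\top}H)^2}{\|X_0\|^2}\leq\frac{1+\beta^2}{\beta^2(d-3)}.
\]
The function $t\mapsto Q(\sqrt t)$ has derivative
$-e^{-t/2}/\sqrt{8\pi t}$, so it is decreasing and convex. Jensen's
inequality in \eqref{key} therefore gives
\begin{equation}\label{finite}
P_e(n,d,\TS,\yh)\geq
Q\left(\frac{1}{\beta^2}\sqrt{\frac{(1+\beta^2)\,n}{d-3}}\right).
\end{equation}

\subsection{Proof of Corollary 1}
Enlarging the parameter set cannot decrease the supremum of the error,
so the claim follows from Theorem~\ref{main}. \hfill$\square$

\subsection{Proof of Corollary 2}
Let $a(h):=1-2P_{e|h}(\yh)=\E_h[Y_0\,\yh(X_0,\Tn)]$. We build a
classifier that uses $2n+1$ labeled samples. Split them into two
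training sets $\Tn,\Tn'$ and one further pair $(X',Y')$, and put
\[
\widetilde y(x):=\yh(x,\Tn)\cdot Y'\,\yh(X',\Tn').
\]
For fixed $h$, the variable $Y_0\,\widetilde y(X_0)$ is a product of two
independent copies of $Y_0\,\yh(X_0,\Tn)$. Hence
$1-2P_{e|h}(\widetilde y)=a(h)^2$. Since $(2n+1)/d\to0$,
Theorem~\ref{main} applied to $\widetilde y$ gives $\E[a(H)^2]\to0$.
Consequently
\begin{align*}
1-2P_e(n,d,\Theta_{\text{subset}},\yh)
&=\inf_{h\in\mathcal{H}}a(h)
\leq\frac{\E|a(H)|}{\vol(\mathcal{H})}\\
&\leq\frac{\sqrt{\E[a(H)^2]}}{\vol(\mathcal{H})}\longrightarrow0,
\end{align*}
which is the claim. \hfill$\square$

\section{Concluding Remarks}

Learning fails in this model because the label of a typical test point
hinges on a feature of the mean that is finer than the training set can
resolve. Gaussianity plays a limited part in the reduction. Step~1
needs only a spherically symmetric density for the test noise, and
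Step~2 needs only a two-point bound. For example, suppose the test
noise has such a density and the laws of $\Tn$ under any $h,h'$ are
within total variation distance $L\|h-h'\|$. The two errors in Step~2
then sum to at least $1-L\|h-h'\|$, and \eqref{pair} gives
\[
\E P_{e|H}(\yh)\geq\frac12-L\,\E\frac{|X_0^{\top}H|}{\|X_0\|}.
\]
The reduction is thus available in non-Gaussian models, whether or not
their optimal learning rule can be found.

\end{document}
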